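\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}_c}
\newcommand{\cA}{\mathcal{A}_c}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Marton's Inequality Without a Chain Rule:\\
Additive Functions Are Extremal for Every $F$-Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what is lost by considering only additive functions in McDiarmid's inequality and in Marton's transport inequality. When the coordinates are binary or atomless, we prove that nothing is lost. For every convex test function, in every dimension and for arbitrary difference bounds, a weighted sum of indicators is a worst case among all functions with bounded differences. Dually, for every $F$-divergence, a transport inequality with a concave right-hand side holds if and only if it holds for the lower bound on the cost given by the one-dimensional marginals. This takes the place of the chain rule. It yields transport inequalities with optimal constants for R\'enyi divergence, including the orders below one, where Marton's inequality fails. The atomless bounds are valid for all product measures. The exact reduction is false on every finite alphabet with three or more letters, but its mean-centred form is restored for all laws by adding one Laplace variable whose scale is independent of the dimension.
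\end{abstract}

\section{Introduction}\noindent
Suppose that $X_1,\ldots,X_n$ are independent and that the $i$th variable can move $f(X^n)$ by no more than $c_i$. McDiarmid's inequality bounds the exponential moments of $f$ as though it were a sum of independent terms~\cite{mcdiarmid}. Marton's inequality is the dual statement, bounding a transport cost by KL divergence~\cite{marton}. Both proofs split the problem into coordinates, the first because exponentials factor and the second because KL divergence has a chain rule. The distribution-dependent refinement of Ordentlich and Weinberger~\cite{ow} uses the same splitting.

Esposito, Vandenbroucque and Gastpar~\cite{evg} asked whether R\'enyi divergence can play this role. They showed that Marton's inequality has no dimension-free analogue of order $0<\alpha<1$, and they obtained concentration bounds for additive functions. Their counterexample is itself detected by an additive function, the number of ones in a binary string. We ask whether \emph{every} obstruction, for \emph{every} divergence, is of this kind.

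For exponential test functions, additive functions are known to be extremal by a theorem of Alon, Boppana and Spencer~\cite{abs}; see~\cite{rio,yu} for sharp exponents. For general convex test functions, the comparison with Bernoulli sums of Hoeffding~\cite{hoeffding56,hoeffding63} was extended by Bentkus~\cite{bentkus04} to martingales whose increments lie in \emph{deterministic} intervals. This covers uniformly distributed bits, but in general McDiarmid's condition produces random intervals. For those, Bentkus~\cite{bentkus07} and Pinelis~\cite{pinelis} proved Gaussian comparisons, the latter for mixtures of the test functions $(z-t)_+^5$. Marchina~\cite{marchina} treats separately convex $f$. Owhadi et al.~\cite{ouq} reduce the worst-case tail problem to binary coordinates, where the function remains non-additive.

We answer the question affirmatively for binary and atomless coordinates (Theorems~\ref{thm:main} and~\ref{thm:transport}). One consequence is that, for arbitrary independent variables and every convex $\phi$,
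\begin{equation}
 \E\,\phi(f-\E f)\leq\max_{p\in[0,1]^n}
 \E\,\phi\Bigl(\sum_{i=1}^n c_i(B_i-p_i)\Bigr),
 \label{eq:intro}
\end{equation}
where the $B_i\sim\Ber(p_i)$ are independent. If $X_i\sim\Ber(m_i)$, only $p_i\in\{m_i,1-m_i\}$ is needed. Both bounds are attained. The martingale version of \eqref{eq:intro} is false, so the proof must use more than the increments of $f$. It removes one coordinate at a time by means of an independent copy and randomised rounding.

We also determine the finite alphabets on which the reduction is exact (Theorem~\ref{thm:obstruction}) and prove a smoothed version for all laws (Theorem~\ref{thm:smooth}). We then derive sharp R\'enyi transport inequalities. These include an $n$-dimensional form of Le Cam's inequality and the exact largest cost of conditioning a product measure on an event of given probability.

\section{Preliminaries}
\subsection{Notation and divergences}\noindent
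Throughout, $\mu=\mu_1\otimes\cdots\otimes\mu_n$ is a probability measure on a product of Polish spaces, $X^n\sim\mu$, and $c_1,\ldots,c_n>0$. We write $\widetilde Z=Z-\E Z$. Let $\cF$ be the class of measurable functions with
\[
 |f(x^n)-f(y^n)|\leq\sum_i c_i\1\{x_i\neq y_i\},
\]
and let $\cA\subset\cF$ consist of the functions $g(x^n)=\sum_i c_i\1_{A_i}(x_i)$. Up to a constant, every additive member of $\cF$ is an average of members of $\cA$, because $u=\int_0^1\1\{u>r\}\,\dd r$ for $0\le u\le1$.

Let $F:[0,\infty)\to\R\cup\{+\infty\}$ be convex and lower semicontinuous, with $F(1)=0$. For a probability measure $\nu\ll\mu$ with density $w$, put $D_F(\nu\Vert\mu)=\E_\mu F(w)$. R\'enyi divergence of order $\alpha\in(0,1)\cup(1,\infty)$ is determined by
\begin{equation}
 \|w\|_\alpha=e^{D_\alpha(\nu\Vert\mu)/\beta},
 \qquad \beta=\frac{\alpha}{\alpha-1},
 \label{eq:renyi}
\end{equation}
where $\|Z\|_r=(\E|Z|^r)^{1/r}$ for every $r\neq0$. Also $D_\infty=\log\|w\|_\infty$.

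\subsection{Transport costs}\noindent
Taking infima over couplings $\pi$ of $\mu$ and $\nu$, define the weighted Hamming cost and Marton's cost by
\[
 W_c(\nu,\mu)=\inf_\pi\sum_i c_i\,\pi(X_i\neq Y_i),\qquad
 \cM(\nu,\mu)=\inf_\pi\Bigl(\sum_i\pi(X_i\neq Y_i)^2\Bigr)^{1/2}.
\]
Replacing $\pi(X_i\neq Y_i)$ by the total variation distance $\|\nu_i-\mu_i\|_{\rm TV}$ between the marginals gives lower bounds, which we denote by $\underline W_c$ and $\underline\cM$. They can vanish when $\nu\neq\mu$. We have
\begin{equation}
 W_c=\sup_{f\in\cF}(\E_\nu f-\E_\mu f),\qquad
 \underline W_c=\max_{g\in\cA}(\E_\nu g-\E_\mu g).
 \label{eq:kr}
\end{equation}
The first identity is the Kantorovich--Rubinstein theorem for a lower semicontinuous metric~\cite[Theorem 1.14]{villani}, and the second is the definition of total variation. Moreover,
\begin{equation}
 \cM=\sup_{\|c\|_2=1}W_c,\qquad
 \underline\cM=\sup_{\|c\|_2=1}\underline W_c
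 \label{eq:marton}
\end{equation}
(compare~\cite[Theorem 4.1]{ccr}). Only $\cM\leq\sup W_c$ needs an argument. The vectors $(\pi(X_i\neq Y_i))_i$ form a convex set. If $z\ne0$ is the point of its closure nearest to the origin, then $c=z/\|z\|_2$ gives $W_c\geq\|z\|_2=\cM$. Zero weights are handled by continuity.

\subsection{Convex deviations}\noindent
For a convex $\phi:\R\to\R$ and a bounded random variable $Z$, let
\[
 \Delta_\phi(Z)=\inf_{t\in\R}\E\,\phi(Z-t)\in[-\infty,\infty).
\]
This functional is convex in $Z$ and unchanged by translations. It is dual to $F$-divergence by the following form of a formula of Ben-Tal and Teboulle~\cite{bt}.

\begin{lemma}\label{lem:dual}
For $R\geq1$, let $\phi_R(z)=\max_{0\leq r\leq R}\{(r-1)z-F(r)\}$. If $h$ is bounded and $\dd\nu/\dd\mu\leq R$, then
\begin{equation}
 \E_\nu h-\E_\mu h-D_F(\nu\Vert\mu)\leq\Delta_{\phi_R}(h).
 \label{eq:dual}
\end{equation}
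If $h$ takes finitely many values, equality holds for some such $\nu$ whose density is a function of $h$.
\end{lemma}

\begin{proof}
Integrating $(w-1)(h-t)-F(w)\leq\phi_R(h-t)$ gives \eqref{eq:dual}. For the converse, let $V(s)$ be the maximum of $\E_\mu[(w-1)h-F(w)]$ over functions $w$ of $h$ with values in $[0,R]$ and mean $1+s$. Then $V$ is concave, upper semicontinuous and finite at $0$, and $\sup_s\{V(s)-ts\}=\E\,\phi_R(h-t)$. Biconjugation gives $V(0)=\Delta_{\phi_R}(h)$.
\end{proof}

\section{Two Obstructions}\noindent
Our aim is to show that the supremum of $\Delta_\phi$ over $\cF$ is reached in $\cA$. We first record two limits on such a statement. The first concerns the method.

\begin{example}\label{ex:martingale}
Let $\epsilon$ be a uniform sign, let $B\sim\Ber(1/4)$ be independent of it, and put $Z=\epsilon/2+\epsilon(B-1/4)$. This is a two-step martingale, and each increment lies conditionally in an interval of length one. For $\phi(z)=(|z|-1)_+$ we have $\E\,\phi(Z)=1/16$. With $c=(1,1)$, the right-hand side of \eqref{eq:intro} is attained at equal parameters (see \eqref{eq:hoeffding} below), and equals $\max_{q\leq1/2}q^2(1-2q)=1/27$. Thus \eqref{eq:intro} fails for martingales.
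\end{example}

The second concerns the statement itself.

\begin{theorem}\label{thm:obstruction}
Let $\eta$ have finite support with at least three points. There exist $n$, a convex $\phi$ and $f\in\cF$, with $\mu=\eta^{\otimes n}$ and $c=(1,\ldots,1)$, such that $\Delta_\phi(f)>\max_{g\in\cA}\Delta_\phi(g)$.
\end{theorem}

\begin{proof}
Choose sets $A'\subset A$ whose masses satisfy $0<a'<a<1$. Let $d(a\Vert p)$ denote binary KL divergence. Since $\eta$ takes finitely many values, there is $\theta>0$ such that $d(a\Vert p)\geq\theta$ for every value $p\neq a$ of $\eta$. Choose $n\geq2$, and then $\varepsilon>0$, so that
\[
 e^\theta\bigl(1-(a'/a)^n\bigr)>1+\varepsilon,\qquad
 e^{-(1-a)\theta}<1-\varepsilon na.
\]
Set
\begin{align*}
 f(x^n)&=\sum_i\1_A(x_i)-\prod_i\1_{A'}(x_i),\\
 \phi(z)&=e^\theta a^{-n}(z-n)_++(1-a)^{-n}(1-z)_+-\varepsilon z.
\end{align*}
On $(A')^n$ we have $f=n-1$, and at neighbouring points $f\in\{n-1,n\}$. Hence $f\in\cF$. At $t=0$, the convex function $t\mapsto\E\,\phi(f-t)$ has positive right derivative, and its left derivative is $1+\varepsilon-e^\theta(1-(a'/a)^n)<0$. Therefore
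\[
 \Delta_\phi(f)=\E\,\phi(f)=1-\varepsilon na+\varepsilon(a')^n.
\]

Now let $g=\sum_i\1_{A_i}(x_i)$ and $p_i=\eta(A_i)$. If every $p_i$ equals $a$, then $\Delta_\phi(g)\leq\E\,\phi(g)=1-\varepsilon na$. Otherwise the choices $t=-1$ and $t=0$ give
\[
 \Delta_\phi(g)\leq\min\Bigl\{e^\theta\prod_i\frac{p_i}{a},\
 \prod_i\frac{1-p_i}{1-a}\Bigr\}
 \leq\exp\Bigl(a\theta-\sum_i d(a\Vert p_i)\Bigr)\leq e^{-(1-a)\theta},
\]
where the minimum was bounded by the geometric mean with weights $a$ and $1-a$. In both cases $\Delta_\phi(g)<\Delta_\phi(f)$.
\end{proof}

Centring at the mean does not remove this obstruction. Take $\eta$ uniform on $\{1,2,3\}$, $n=2$, $A=\{1,2\}$, $A'=\{2\}$, the same $f$, and $\phi(z)=(z-2/3)_++2(-1-z)_+$. Then $\E\,\phi(\widetilde f)=7/81$. Each $g\in\cA$ with nontrivial sets gives $\E\,\phi(\widetilde g)=6/81$, and trivial sets give no more, by Jensen's inequality.

\section{Reduction to Additive Functions}\noindent
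Let $\cP_i=\{m_i,1-m_i\}$ if $\mu_i$ is supported on two points with these masses, and let $\cP_i=[0,1]$ otherwise. For $p\in\cP=\prod_i\cP_i$, put
\[
 S_p=\sum_{i=1}^n c_iB_i,\qquad B_i\sim\Ber(p_i)\text{ independent}.
\]
Call $\mu$ \emph{admissible} if each $\mu_i$ is either supported on two points or atomless. In that case every $S_p$, $p\in\cP$, has the law of a member of $\cA$.

\begin{theorem}\label{thm:main}
For every product measure $\mu$, every convex $\phi:\R\to\R$ and every $f\in\cF$,
\begin{equation}
 \Delta_\phi(f)\leq\max_{p\in\cP}\Delta_\phi(S_p).
 \label{eq:main}
\end{equation}
If $\mu$ is admissible, equality holds for some $f\in\cA$.
\end{theorem}

\subsection{Removing one coordinate}\noindent
We use the following consequence of convexity. If $s\leq u\leq s+1$ and $k$ is an \emph{integer}, then
\begin{equation}
 \phi(u+k)\geq\phi(u)+k\,[\phi(s+1)-\phi(s)].
 \label{eq:round}
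\end{equation}
Indeed, the increment $\phi(z+1)-\phi(z)$ is nondecreasing in $z$. For $k>0$ we add increments at points $z\geq u\geq s$, and for $k<0$ we subtract increments at points $z\leq u-1\leq s$. The slope in \eqref{eq:round} does not depend on $u$, so $k$ may depend on $u$ in any way.

\begin{lemma}\label{lem:step}
Let $\phi$ be continuously differentiable and strongly convex. Let $X$ and $Y$ be independent, and let $h$ be bounded and measurable, with $|h(x,y)-h(x',y)|\leq c$. There exist $x$ and $p\in[0,1]$ such that
\begin{equation}
 \Delta_\phi\bigl(h(X,Y)\bigr)\leq\Delta_\phi\bigl(cB+h(x,Y)\bigr),
 \label{eq:step}
\end{equation}
where $B\sim\Ber(p)$ is independent of $Y$. If $X$ takes two values, with probabilities $m$ and $1-m$, one may take $p\in\{m,1-m\}$.
\end{lemma}

\begin{proof}
By scaling, assume $c=1$. The infimum defining $\Delta_\phi(Z)$ is attained at the unique $t$ with $\E\,\phi'(Z-t)=0$.

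\emph{General $X$.} Let $s(y)$ be the essential infimum of $h(X,y)$. This is a bounded measurable function, and $s(Y)\leq h(X,Y)\leq s(Y)+1$ almost surely. By strong convexity and the intermediate value theorem, we can fix $t$ with
\begin{equation}
 \E\bigl[\phi(s(Y)+1-t)-\phi(s(Y)-t)\bigr]=0.
 \label{eq:centre}
\end{equation}
For an integer $k$, put $e_k(x)=\E\,\phi'(h(x,Y)+k-t)$. This increases strictly with $k$, from $-\infty$ to $\infty$. Hence there are bounded measurable functions $k(x)\in\mathbb Z$ and $p(x)\in[0,1)$ such that
\begin{equation}
 (1-p(x))\,e_{k(x)}(x)+p(x)\,e_{k(x)+1}(x)=0.
 \label{eq:balance}
\end{equation}
Let $U$ be uniform on $[0,1]$ and independent of $(X,Y)$, and set $N=k(X)+\1\{U<p(X)\}$. Apply \eqref{eq:round} with $u=h(X,Y)-t$ and $k=N$. Since $N$ is independent of $Y$, the last term has mean zero by \eqref{eq:centre}. Thus
\begin{equation}
 \E\,\phi\bigl(h(X,Y)+N-t\bigr)\geq\E\,\phi\bigl(h(X,Y)-t\bigr)
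 \geq\Delta_\phi\bigl(h(X,Y)\bigr).
 \label{eq:average}
\end{equation}
Given $X=x$, the variable $h(x,Y)+N$ is a translate of $B+h(x,Y)$ with $B\sim\Ber(p(x))$, and \eqref{eq:balance} says that its optimal centre is $t$. The left-hand side of \eqref{eq:average} is therefore the average over $x$ of $\Delta_\phi(B+h(x,Y))$. Some $x$ satisfies \eqref{eq:step}.

\emph{Binary $X$.} Take $X\sim\Ber(m)$ and write
\[
 h(x,y)=M(y)+L(y)(x-m),\qquad |L|\leq1.
\]
Let $\xi,\xi'$ be copies of $X-m$, independent of each other and of $Y$. For $\sigma\in\{+1,-1\}$ and $x\in\{0,1\}$, consider the optimal centre of $\sigma\xi+h(x,Y)$. As $x$ takes only two values, we can write this centre as $a_\sigma+b_\sigma(x-m)$. Put
\[
 Z_\sigma=M(Y)-a_\sigma+\sigma\xi+\bigl(L(Y)-b_\sigma\bigr)\xi'.
\]
Then $\E\,\phi(Z_\sigma)$ is the average over $x\sim\Ber(m)$ of $\Delta_\phi(\sigma\xi+h(x,Y))$. Moreover, $\sigma\xi$ is a translate of a $\Ber(m)$ or $\Ber(1-m)$ variable. It suffices to find $\sigma$ with $\E\,\phi(Z_\sigma)\geq\Delta_\phi(h(X,Y))$.

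Suppose first that $\sigma b_\sigma\geq0$ for some $\sigma$, and condition on $Y$. For every $z$, the function $r\mapsto\E\,\phi(z+r\xi)$ is convex and minimised at $0$. If $\sigma L\geq0$, then $L$ lies between $0$ and $\sigma$. We remove the term in $\xi'$ by Jensen's inequality and shrink $\sigma\xi$ to $L\xi$. If $\sigma L<0$, then $L$ lies between $0$ and $L-b_\sigma$. We remove $\sigma\xi$ and shrink $(L-b_\sigma)\xi'$ to $L\xi'$. None of these steps increases the conditional expectation of $\phi$. Hence $\E\,\phi(Z_\sigma)\geq\E\,\phi(h(X,Y)-a_\sigma)$, as required.

In the remaining case, $b_+<0<b_-$. Choose $\theta\in(0,1)$ with $\theta b_++(1-\theta)b_-=0$. Removing $\sigma\xi$ by Jensen's inequality and then using convexity gives
\[
 \theta\,\E\,\phi(Z_+)+(1-\theta)\,\E\,\phi(Z_-)
 \geq\E\,\phi\bigl(M(Y)+L(Y)\xi'-\theta a_+-(1-\theta)a_-\bigr)
 \geq\Delta_\phi\bigl(h(X,Y)\bigr).
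\]
So one of the two signs works.
\end{proof}

Independent copies are a standard device in decoupling~\cite{decoupling}. The point here is that \eqref{eq:step} loses no constant, and that $p$ does not depend on $Y$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $\phi$ be as in Lemma~\ref{lem:step}. Apply the lemma for $i=1,\ldots,n$ to
\[
 \sum_{j<i}c_jB_j+f(x_1,\ldots,x_{i-1},X_i,\ldots,X_n),
\]
with $X=X_i$ and $Y=(B_1,\ldots,B_{i-1},X_{i+1},\ldots,X_n)$. Each application fixes $x_i$ and $p_i\in\cP_i$ without decreasing $\Delta_\phi$. The last variable is a translate of $S_p$.

For general $\phi$, the function $p\mapsto\Delta_\phi(S_p)$ is an infimum of polynomials, so it attains its maximum on the compact set $\cP$. Let $K$ exceed that maximum. The functions
\[
 \phi_\varepsilon(z)=\frac12\int_{-1}^1\phi(z+\varepsilon r)\,\dd r+\varepsilon z^2
\]
satisfy the hypotheses of the lemma and decrease to $\phi$ as $\varepsilon\downarrow0$. For each $p$, some $t$ and $\varepsilon$ satisfy $\E\,\phi_\varepsilon(S_p-t)<K$. This persists near $p$ and for smaller $\varepsilon$. By compactness, a single $\varepsilon$ gives $\Delta_{\phi_\varepsilon}(S_p)<K$ throughout $\cP$. Then $\Delta_\phi(f)\leq\Delta_{\phi_\varepsilon}(f)<K$, which proves \eqref{eq:main}. The statement about equality follows from the definition of admissibility.
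\end{proof}

\subsection{McDiarmid's inequality for all convex functions}

\begin{corollary}\label{cor:convex}
For every product measure $\mu$, every convex $\phi:\R\to\R$ and every $f\in\cF$,
\begin{equation}
 \E\,\phi(\widetilde f)\leq\max_{p\in\cP}\E\,\phi(\widetilde S_p).
 \label{eq:convex}
\end{equation}
If $\mu$ is admissible, equality holds for some $f\in\cA$.
\end{corollary}

\begin{proof}
Let $a$ be a subgradient at $0$ of $t\mapsto\E\,\phi(\widetilde f-t)$, and put $\psi(z)=\phi(z)+az$. Then $\Delta_\psi(f)=\E\,\phi(\widetilde f)$, whereas $\Delta_\psi(S_p)\leq\E\,\psi(\widetilde S_p)=\E\,\phi(\widetilde S_p)$. Apply Theorem~\ref{thm:main} to $\psi$.
\end{proof}

For atomless coordinates, $\cP$ does not depend on $\mu$, so no distribution-dependent improvement of \eqref{eq:convex} exists. For Bernoulli coordinates, the exact distribution-dependent bound is a maximum over the sums $\sum_i\pm c_i(X_i-m_i)$.

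When every $c_i=1$, Hoeffding's theorem~\cite[Theorem 3]{hoeffding56} states that, for convex $\phi$,
\begin{equation}
 \E\,\phi(S_p)\leq\E\,\phi\bigl(\Bin(n,q)\bigr),\qquad q=\frac1n\sum_ip_i.
 \label{eq:hoeffding}
\end{equation}
The maxima over $[0,1]^n$ in \eqref{eq:main} and \eqref{eq:convex} then involve only binomial laws.

The rounding argument also gives an explicit mixture of Bernoulli sums that dominates a given $f$ for all $\phi$ at once.

\begin{proposition}\label{prop:explicit}
Let $f\in\cF$ and $d_i=\E[f\mid X^i]-\E[f\mid X^{i-1}]$, and let $P_i$ be the fractional part of $-d_i/c_i$. Given $X^n$, let $B_i\sim\Ber(P_i)$ be independent. Then, for every convex $\phi$,
\[
 \E\,\phi(\widetilde f)\leq\E\,\phi\Bigl(\sum_ic_i(B_i-P_i)\Bigr).
\]
\end{proposition}

\begin{proof}
Write $B_i=\1\{U_i<P_i\}$ with independent uniform $U_i$, and set $N_i=\lfloor-d_i/c_i\rfloor+B_i$. Then $\sum_ic_i(B_i-P_i)=\widetilde f+\sum_ic_iN_i$. Condition on $(X_j)_{j\neq i}$ and $(U_j)_{j<i}$. The variable $\widetilde f+\sum_{j<i}c_jN_j$ then lies in an interval of length $c_i$, and the integer $N_i$ has mean $-\E[d_i\mid X^{i-1}]/c_i=0$. By \eqref{eq:round}, rescaled, adding $c_iN_i$ does not decrease the expectation of $\phi$. Do this for $i=1,\ldots,n$.
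\end{proof}

\subsection{Transport inequalities are decided by the marginals}

\begin{theorem}\label{thm:transport}
Let $\mu$ be admissible. For every $F$-divergence,
\begin{equation}
 \sup_{\nu\ll\mu}\bigl\{W_c(\nu,\mu)-D_F(\nu\Vert\mu)\bigr\}
 =\sup_{\nu\ll\mu}\bigl\{\underline W_c(\nu,\mu)-D_F(\nu\Vert\mu)\bigr\},
 \label{eq:transport}
\end{equation}
and the same holds with $\cM,\underline\cM$ in place of $W_c,\underline W_c$. Consequently, if $\omega:[0,\infty)\to\R$ is continuous, concave and nondecreasing, then
\begin{equation}
 \cM\leq\omega(D_F)\ \text{ for all }\nu
 \quad\Longleftrightarrow\quad
 \underline\cM\leq\omega(D_F)\ \text{ for all }\nu,
 \label{eq:equivalence}
\end{equation}
where $\nu$ ranges over the measures of finite divergence. The same equivalence holds for $W_c$.
\end{theorem}

\begin{proof}
Since $\underline W_c\le W_c$, only one inequality in \eqref{eq:transport} needs proof. Fix $\nu\ll\mu$, $f\in\cF$ and $\varepsilon>0$. Partition the space into finitely many sets on which $f$ varies by at most $\varepsilon$, and obtain $\nu'$ by averaging $\dd\nu/\dd\mu$ over each set. The new density is bounded by some $R$, and $\E_\nu f\leq\E_{\nu'}f+\varepsilon$. Jensen's inequality gives $D_F(\nu'\Vert\mu)\leq D_F(\nu\Vert\mu)$. By Lemma~\ref{lem:dual} and Theorem~\ref{thm:main}, there are $g\in\cA$ and $\rho\ll\mu$ with
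\begin{align*}
 \E_\nu f-\E_\mu f-D_F(\nu\Vert\mu)-\varepsilon
 &\leq\Delta_{\phi_R}(f)\leq\Delta_{\phi_R}(g)\\
 &=\E_\rho g-\E_\mu g-D_F(\rho\Vert\mu)
 \leq\underline W_c(\rho,\mu)-D_F(\rho\Vert\mu).
\end{align*}
Now \eqref{eq:kr} proves \eqref{eq:transport}, and taking the supremum over $c$ in \eqref{eq:marton} gives the statement for $\cM$. Finally, $\omega$ is the infimum of its affine majorants $a+\lambda r$ with $\lambda>0$. Applying the identities to each $\lambda F$ proves the equivalences.
\end{proof}

For KL divergence, the right-hand condition in \eqref{eq:equivalence}, with $\omega(r)=\sqrt{r/2}$, follows from Pinsker's inequality and superadditivity. This recovers Marton's inequality. For $\alpha>1$, $D_\alpha$ is a concave increasing function of the divergence generated by $F(r)=r^\alpha-1$. Hence the best constants $A$ in $\cM^2\leq AD_\alpha$ and in $\underline\cM^2\leq AD_\alpha$ coincide, for each admissible $\mu$.

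\begin{remark}
The function $\phi$ in Theorem~\ref{thm:obstruction} can be scaled to have slopes at least $-1$ and shifted to have minimum $0$. Then $F(r)=\sup_z\{(r-1)z-\phi(z)\}$ is infinite for large $r$, and $\phi_R=\phi$ for large $R$. By Lemma~\ref{lem:dual} and \eqref{eq:kr}, identity \eqref{eq:transport} fails for this $F$. Thus, for a finitely supported $\eta$, the identity holds on all powers of $\eta$, for all $c$ and $F$, if and only if the support has at most two points.
\end{remark}

\subsection{Arbitrary alphabets}\noindent
For a law that is not admissible, \eqref{eq:convex} still holds, but it allows probabilities $p_i$ that no event has. Those can be excluded when $\phi''$ varies slowly on the scale $c_*=\max_ic_i$.

\begin{theorem}\label{thm:smooth}
Let $\mu$ be any product measure and let $f\in\cF$. If $\phi$ is convex and $C^2$, with $\phi''(z)\leq\frac98\phi''(z')$ whenever $|z-z'|\leq6c_*$, then
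\begin{equation}
 \E\,\phi(\widetilde f)\leq\sup_{g\in\cA}\E\,\phi(\widetilde g).
 \label{eq:smooth}
\end{equation}
In particular, let $\zeta$ be independent of $X^n$, with density proportional to $e^{-|z|/(51c_*)}$. Then every convex $\phi$ of polynomial growth satisfies
\begin{equation}
 \E\,\phi(\widetilde f)\leq\E\,\phi(\widetilde f+\zeta)
 \leq\sup_{g\in\cA}\E\,\phi(\widetilde g+\zeta).
 \label{eq:laplace}
\end{equation}
\end{theorem}

\begin{proof}
We again remove one coordinate $X$, scaled to have difference bound $1$. Let $h(X,Y)$ have mean zero, put $v(x)=\E\,h(x,Y)$, and let $X'$ be an independent copy of $X$. We will find an indicator $g=\1_A$ such that
\begin{equation}
 \E\,\psi\bigl(\widetilde g(X)+\widetilde u(X')-v(X')\bigr)
 \geq\E\,\psi\bigl(\widetilde u(X)\bigr)
 \label{eq:smoothstep}
\end{equation}
for every measurable $u$ with values in $[0,1]$ and every translate $\psi$ of $\phi$. Each section $h(\cdot,y)$ is a constant plus such a $\widetilde u$. Integrating over $y$ therefore gives an $x$ with
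\[
 \E\,\phi\bigl(\widetilde g(X)+h(x,Y)-v(x)\bigr)\geq\E\,\phi\bigl(h(X,Y)\bigr).
\]
The new variable again has mean zero, and iteration proves \eqref{eq:smooth}.

Choose $g$ to maximise
\[
 Q(u)=\tfrac{17}{2}\Var(u)-4\Var(u-v)
\]
among indicators. A maximiser exists: $Q(\1_A)$ is a continuous function of $(\Pr(X\in A),\E[v\1_A])$, and the range of a finite vector measure is compact~\cite{halmos}.

All arguments in \eqref{eq:smoothstep} lie in $[-3,3]$. Either $\psi$ is affine there, and equality holds, or we may multiply it by a positive constant so that $16\leq\psi''\leq18$ there. In the latter case, the left-hand side is at least $\E\,\psi(\widetilde g)+8\Var(u-v)$. Also, $\psi(z)-\frac{17}2z^2-\psi'(0)z$ is $1$-Lipschitz on $[-1,1]$. It is therefore enough to show that
\[
 T:=\tfrac{17}{2}\bigl(\Var(g)-\Var(u)\bigr)+8\Var(u-v)
 \geq\E|\widetilde g-\widetilde u|.
\]
Let $u_r=\1\{u>r\}$ and $J=\int_0^1\Var(u_r-u)\,\dd r$. Since $u=\int_0^1u_r\,\dd r$,
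\[
 Q(g)\geq\int_0^1Q(u_r)\,\dd r=Q(u)+\tfrac92J,\qquad
 \int_0^1\Var(g-u_r)\,\dd r=\Var(g-u)+J.
\]
It follows that
\begin{align*}
 T&=Q(g)-Q(u)+4\Var(g-v)+4\Var(u-v)\\
 &\geq\tfrac92J+2\Var(g-u)\geq2\int_0^1\Var(g-u_r)\,\dd r.
\end{align*}
An integer-valued $Z$ with independent copy $Z'$ satisfies $2\Var(Z)=\E(Z-Z')^2\geq\E|Z-Z'|\geq\E|\widetilde Z|$. Applying this to $g-u_r$ gives $T\geq\int_0^1\E|\widetilde g-\widetilde u_r|\,\dd r\geq\E|\widetilde g-\widetilde u|$, as required.

The first inequality in \eqref{eq:laplace} is Jensen's. For the second, the second derivative of $z\mapsto\E\,\phi(z+\zeta)$ is the convolution of the positive measure $\phi''$ with the Laplace density. Over a distance $6c_*$ it changes by a factor of at most $e^{6/51}<9/8$, so \eqref{eq:smooth} applies.
\end{proof}

For instance, $\|\widetilde f\|_r\leq\sup_{g\in\cA}\|\widetilde g\|_r+51rc_*$ for every product measure and every $r\geq1$. The error term does not involve $n$.

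\section{R\'enyi Transport Inequalities}\noindent
H\"older's inequality is a familiar way to change measure at the price of a R\'enyi divergence~\cite{egi}. Corollary~\ref{cor:convex} evaluates the resulting constant exactly. Recall that $\beta=\alpha/(\alpha-1)$ is negative when $\alpha<1$.

\begin{proposition}\label{prop:renyi}
Let $\mu$ be any product measure and let $\nu\ll\mu$. If $1<\alpha<\infty$, $D_\alpha(\nu\Vert\mu)<\infty$ and $t\in\R$, then
\begin{equation}
 W_c(\nu,\mu)\leq t+K e^{D_\alpha(\nu\Vert\mu)/\beta},\qquad
 K=\max_{p\in\cP}\bigl\|(\widetilde S_p-t)_+\bigr\|_\beta.
 \label{eq:above}
\end{equation}
If $0<\alpha<1$ and $\widetilde S_p<t$ almost surely for every $p\in\cP$, then
\begin{equation}
 W_c(\nu,\mu)\leq t-K e^{D_\alpha(\nu\Vert\mu)/\beta},\qquad
 K=\inf_{p\in\cP}\bigl\|t-\widetilde S_p\bigr\|_\beta.
 \label{eq:below}
\end{equation}
For admissible $\mu$, no smaller nonnegative constant works in \eqref{eq:above}, and no larger constant works in \eqref{eq:below}.
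\end{proposition}

\begin{proof}
Let $f\in\cF$ and $w=\dd\nu/\dd\mu$, with $\widetilde f$ centred under $\mu$. For $\alpha>1$, H\"older's inequality gives $\E_\nu\widetilde f\leq t+\|w\|_\alpha\|(\widetilde f-t)_+\|_\beta$. The last norm is at most $K$ by Corollary~\ref{cor:convex}, and \eqref{eq:renyi} and \eqref{eq:kr} give \eqref{eq:above}.

For $\alpha<1$, the corollary applied to $(z-t)_+$ shows that $\widetilde f\leq t$ almost surely. Let $t'>t$, and apply it again to the function equal to $(t'-z)^\beta$ for $z\leq t$ and continued by its tangent. As $\beta<0$, we obtain $\|t'-\widetilde f\|_\beta\geq K$. The reverse H\"older inequality gives $t'-\E_\nu\widetilde f\geq K\|w\|_\alpha$. Let $t'\downarrow t$.

For optimality, take $g\in\cA$ with the law of $S_p$. Choosing $w$ proportional to $(\widetilde g-t)_+^{\beta-1}$ in the first case (when $K>0$), or to $(t-\widetilde g)^{\beta-1}$ in the second, gives equality in the H\"older step. Then optimise over $p$.
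\end{proof}

In the rest of this section $c=(1,\ldots,1)$, and we write $W$ for $W_c$. Taking $t=n$ in \eqref{eq:below} and using \eqref{eq:hoeffding} gives a substitute for the inequality refuted in~\cite{evg}.

\begin{corollary}\label{cor:lecam}
For $0<\alpha<1$, every product measure $\mu$ and every $\nu\ll\mu$,
\begin{equation}
 1-\frac{W(\nu,\mu)}{n}\geq\kappa_{n,\alpha}
 \exp\Bigl(-\frac{1-\alpha}{\alpha}D_\alpha(\nu\Vert\mu)\Bigr),\qquad
 \kappa_{n,\alpha}=\inf_{0\le q\le1}\Bigl\|1+q-\frac{\Bin(n,q)}{n}\Bigr\|_\beta.
 \label{eq:lecam}
\end{equation}
The constant is optimal in every dimension when the coordinates are atomless. For fixed $\alpha$,
\[
 \kappa_{n,\alpha}=1-\frac{1}{8(1-\alpha)n}+O(n^{-3/2}).
\]
\end{corollary}

\begin{proof}
Only the expansion remains to be proved. Let $0<q<1$ and $Z=\Bin(n,q)/n-q$. We have $1-Z\geq q$ and $\Pr(Z>1/2)\leq\min\{e^{-n/2},(4q)^{n/2}\}$. Separating the cases $q\geq1/(4e)$ and $q<1/(4e)$, we see that for $n\geq2|\beta|$ the event $\{Z>1/2\}$ contributes at most $(4e)^{|\beta|}e^{-n/2}$ to $\E(1-Z)^\beta$. Taylor expansion on its complement gives, uniformly in $q$,
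\[
 \E(1-Z)^\beta=1+\frac{\beta(\beta-1)q(1-q)}{2n}+O(n^{-3/2}).
\]
Maximise over $q$, take the power $1/\beta$, and use $\beta-1=-1/(1-\alpha)$.
\end{proof}

For $n=1$ and $\alpha=1/2$ the constant is $1/2$, and \eqref{eq:lecam} is Le Cam's inequality $1-\|\nu-\mu\|_{\rm TV}\geq\frac12e^{-D_{1/2}}$~\cite[Lemma 2.3]{tsybakov}. At the other end of the range of orders, the freedom to choose the centre in Theorem~\ref{thm:main} determines the whole trade-off between cost and divergence.

\begin{proposition}\label{prop:events}
Let $0<b<1$, and for $1\leq k\leq n$ let $q_k$ solve $\Pr(\Bin(n,q_k)\geq k)=b$. If $\mu$ is a product measure and $D_\infty(\nu\Vert\mu)\leq\log(1/b)$, then
\begin{equation}
 W(\nu,\mu)\leq\max_{1\leq k\leq n}\ \frac kb\binom nk q_k^k(1-q_k)^{n-k+1}.
 \label{eq:events}
\end{equation}
For atomless coordinates, equality is attained by conditioning $\mu$ on an event of probability $b$.
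\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:dual} with $F=0$ and $R=1/b$, so that $\phi(z)=\phi_R(z)=z_+/b-z$. By \eqref{eq:kr}, Theorem~\ref{thm:main} and \eqref{eq:hoeffding}, we have $W\leq\max_q\Delta_\phi(S)$, where $S\sim\Bin(n,q)$.

Put $q_0=0$ and $q_{n+1}=1$. For $q\in[q_k,q_{k+1}]$ we have $\Pr(S>k)\leq b\leq\Pr(S\geq k)$, so $k$ is an optimal centre and
\[
 \Delta_\phi(S)=k+\frac1b\E(S-k)_+-nq.
\]
This is convex in $q$, since its second derivative is a nonnegative multiple of an expected second difference of $(z-k)_+$. It vanishes at $q=0$ and $q=1$. The maximum is therefore attained at some $q_k$ with $1\leq k\leq n$, where the value is $\E[S-nq_k\mid S\geq k]$. De Moivre's identity
\[
 \E\bigl[(S-nq)\1\{S\geq k\}\bigr]=k\binom nk q^k(1-q)^{n-k+1}
\]
gives \eqref{eq:events}. For equality, choose $\mu_i(A_i)=q_k$, condition on $\{\sum_i\1_{A_i}(X_i)\geq k\}$, and use \eqref{eq:kr}.
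\end{proof}

This is the exact form of Marton's bound $W(\mu(\cdot\mid E),\mu)\leq\sqrt{(n/2)\log(1/\mu(E))}$. For $n=2$ and $\mu(E)=1/2$, it gives $2-\sqrt2\approx0.586$ in place of $0.833$. Conditioning on an upper level set of $f\in\cF$ shows also that $f-\E f$ exceeds the right-hand side of \eqref{eq:events} with probability at most $b$.

\begin{remark}
Our optimality statements concern convex test functions and transport inequalities. We do not claim that the tail bounds derived from them are attained, since the indicator of a half-line is not convex. We also leave open the classification of the laws with infinite support and some atoms for which \eqref{eq:transport} holds.
\end{remark}

\begin{thebibliography}{99}

\bibitem{mcdiarmid}
C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989, pp. 148--188.

\bibitem{marton}
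K. Marton, ``Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration,'' \emph{Ann. Probab.}, vol. 24, pp. 857--866, 1996.

\bibitem{ow}
E. Ordentlich and M. J. Weinberger, ``A distribution dependent refinement of Pinsker's inequality,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, pp. 1836--1840, 2005.

\bibitem{evg}
A. R. Esposito, A. Vandenbroucque, and M. Gastpar, ``Distribution-dependent improvements of McDiarmid's inequality via R\'enyi divergence,'' arXiv:2610.17736, 2026.

\bibitem{abs}
N. Alon, R. Boppana, and J. Spencer, ``An asymptotic isoperimetric inequality,'' \emph{Geom. Funct. Anal.}, vol. 8, pp. 411--436, 1998.

\bibitem{rio}
E. Rio, ``On McDiarmid's concentration inequality,'' \emph{Electron. Commun. Probab.}, vol. 18, no. 44, 2013.

\bibitem{yu}
L. Yu, ``Exact exponents for concentration and isoperimetry in product Polish spaces,'' arXiv:2205.07596, 2022.

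\bibitem{hoeffding56}
W. Hoeffding, ``On the distribution of the number of successes in independent trials,'' \emph{Ann. Math. Statist.}, vol. 27, pp. 713--721, 1956.

\bibitem{hoeffding63}
W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, pp. 13--30, 1963.

\bibitem{bentkus04}
V. Bentkus, ``On Hoeffding's inequalities,'' \emph{Ann. Probab.}, vol. 32, pp. 1650--1673, 2004.

\bibitem{bentkus07}
V. Bentkus, ``On measure concentration for separately Lipschitz functions in product spaces,'' \emph{Israel J. Math.}, vol. 158, pp. 1--17, 2007.

\bibitem{pinelis}
I. Pinelis, ``On normal domination of (super)martingales,'' \emph{Electron. J. Probab.}, vol. 11, pp. 1049--1070, 2006.

\bibitem{marchina}
A. Marchina, ``Concentration inequalities for separately convex functions,'' \emph{Bernoulli}, vol. 24, pp. 2906--2933, 2018.

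\bibitem{ouq}
H. Owhadi, C. Scovel, T. J. Sullivan, M. McKerns, and M. Ortiz, ``Optimal uncertainty quantification,'' \emph{SIAM Rev.}, vol. 55, pp. 271--345, 2013.

\bibitem{villani}
C. Villani, \emph{Topics in Optimal Transportation}. Amer. Math. Soc., 2003.

\bibitem{ccr}
J.-R. Chazottes, P. Collet, and F. Redig, ``Gaussian concentration, integral probability metrics, and coupling functionals for infinite lattice systems,'' arXiv:2603.17861, 2026.

\bibitem{bt}
A. Ben-Tal and M. Teboulle, ``An old-new concept of convex risk measures: The optimized certainty equivalent,'' \emph{Math. Finance}, vol. 17, pp. 449--476, 2007.

\bibitem{decoupling}
V. H. de la Pe\~na and E. Gin\'e, \emph{Decoupling: From Dependence to Independence}. Springer, 1999.

\bibitem{halmos}
P. R. Halmos, ``The range of a vector measure,'' \emph{Bull. Amer. Math. Soc.}, vol. 54, pp. 416--421, 1948.

\bibitem{egi}
A. R. Esposito, M. Gastpar, and I. Issa, ``Generalization error bounds via R\'enyi-, $f$-divergences and maximal leakage,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, pp. 4986--5004, 2021.

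\bibitem{tsybakov}
A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}
\end{document}
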